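\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Short Proofs of Approximation Guarantees for\\ Load Balanced Vehicle Routing with Equal Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the load balanced capacitated vehicle routing problem with equal demands, $K$ vehicles of capacity $Q$ serve $n$ unit-demand clients from one depot in a metric space, where $K\le n\le KQ$. The loads must be as even as possible and, subject to this, the total distance is minimized. Fallah, Didehvar and Rahmati gave a $2$-approximation on trees and a $((1-\frac1Q)\rho+\frac32)$-approximation in general metrics, where $\rho$ is the approximation ratio for the metric traveling salesman problem. We give short, self-contained proofs of both results.

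\noindent On trees, it suffices to cut a depth-first list of the clients into blocks of balanced sizes. A one-paragraph count on each edge proves the factor $2$.

\noindent In general metrics, one averaging argument gives the better factor $(1-\frac1Q)\rho+1$. This also contains the result for trees, with $2-\frac1Q$ in place of $2$.

\medskip
\noindent\textbf{Keywords:} Capacitated vehicle routing $\cdot$ Load balancing $\cdot$ Tour partitioning $\cdot$ Approximation algorithms
\end{abstract}

\section{Introduction}

\subsection{Problem definition}

In the capacitated vehicle routing problem (CVRP), vehicles of capacity $Q$ leave a depot, serve a set of clients and return, and the total distance is to be minimized. A cheap solution may fill some vehicles and leave others nearly empty. This is undesirable in applications such as school bus routing \cite{Bowerman}.

Fallah, Didehvar and Rahmati \cite{FDR} studied the version in which exactly $K$ vehicles are used and the ratio of the largest load to the smallest must be as small as possible. We consider their equal demand case, where the load of a vehicle is the number of clients it serves. Following them, we call it the LBECVRP, and the TLBECVRP when the network is a tree.

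\subsection{Our results}

The main result of \cite{FDR} consists of two guarantees for exactly balanced solutions: a factor $(1-\frac1Q)\rho+\frac32$ in general metrics (their Theorem~2) and a factor $2$ on trees (their Theorem~3). Here $\rho$ is the ratio of an approximation algorithm for the metric traveling salesman problem (TSP). Both are proved there for $\lceil n/K\rceil\ge3$, where $n$ is the number of clients. We prove both for every feasible unit-demand instance, that is, whenever $K\le n\le KQ$. We do not treat the separate results of \cite{FDR} on unequal demands.

Most of the work in \cite{FDR} goes into trees. The proof is an induction over rounds, with four operations that reshape the tree and six strategies for removing tours from it. We replace all of this by one observation. If a depth-first list of the clients is cut into balanced blocks, then each edge is used by at most twice as many vehicles as are necessary (Theorem~\ref{thm:tree}). The algorithm runs in linear time.

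In general metrics we obtain the factor $(1-\frac1Q)\rho+1$ (Theorem~\ref{thm:metric}), which \cite{FDR} reaches only when $K$ divides $n$. This argument is about as long as the one it replaces. It needs no case distinction, and with $\rho=1$ it gives $2-\frac1Q$ on trees, so it alone implies both guarantees. The idea is to give the clients artificial demands equal to the reciprocals of the balanced loads, with the smaller demands going to the clients farther from the depot. Cutting a salesman tour into pieces of unit demand then balances the loads automatically.

\subsection{Related works}

Cutting a salesman tour into vehicle tours is the route-first cluster-second method \cite{Beasley}. Haimovich and Rinnooy Kan \cite{HR} analyzed it by averaging over starting points and comparing with the distances from the clients to the depot. Lemma~\ref{lem:radial} is their lower bound, with the actual loads in place of the capacity. Altinkemer and Gavish \cite{AG} proved the factor $(1-\frac1Q)\rho+1$ for unit demands without a balance requirement. Blauth, Traub and Vygen \cite{BTV} later obtained $\rho+1-\varepsilon$ for that problem, with $\varepsilon>0$ depending on $\rho>1$.

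The proof of Theorem~\ref{thm:metric} follows the standard analysis in which a random offset is applied to the cumulative demand; see \cite[Theorem~5]{BTV} and \cite[Lemma~7]{FMRS}. In statistics this device is known as systematic sampling \cite{Madow}. The quantity $\delta_i$ in our proof is called the detour in \cite{BTV}. What we add is the choice of artificial demands, and the observation that it forces balanced loads while matching the lower bound.

For splittable demands on trees, Hamaguchi and Katoh \cite{HK} used the edge-by-edge lower bound of Lemma~\ref{lem:edge} to obtain the factor $\frac32$. This was improved by Asano, Katoh and Kawashima \cite{AKK}, whose method \cite{FDR} adapts, and then to $\frac43$ by Becker \cite{Becker}. Mathieu and Zhou \cite{MZ} gave an approximation scheme for unit demands on trees. None of these guarantees fixes the number of tours or balances their loads. Our count on trees rests on the familiar fact that, among the blocks meeting an interval, only the first and last can extend beyond it; see, for example, the proof of \cite[Lemma~16]{MZ}.

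\medskip
\noindent\textbf{Paper outline.} Section~2 states the problem. Section~3.1 identifies the balanced loads. Sections~3.2 and~3.3 treat general metrics and trees, and can be read independently of each other. Section~4 concludes.

\section{Problem Formulation}

Let $V$ consist of a depot $r$ and $n$ clients of unit demand. The costs $c(u,v)$ are nonnegative and symmetric, satisfy the triangle inequality, and vanish when $u=v$. In the TLBECVRP, $V$ is the vertex set of a tree $T$ with nonnegative edge costs, and $c(u,v)$ is the cost of the path from $u$ to $v$. A vehicle may pass a client without serving it.

A \emph{tour} is a sequence $(r,u_1,\dots,u_t,r)$ with $t\ge1$ distinct clients. Its \emph{load} is $t$, and its cost is the sum of the costs of its consecutive pairs. Given positive integers $K$ and $Q$, a \emph{solution} $S$ consists of $K$ tours of load at most $Q$ that together serve each client exactly once. We write $C(S)$ for its total cost. Solutions exist exactly when $K\le n\le KQ$, which we assume throughout.

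\begin{definition}
A solution is \emph{balanced} if the ratio of its largest load to its smallest load is minimum among all solutions. The LBECVRP asks for a balanced solution of minimum cost. We denote this cost by $\OPT$.
\end{definition}

\section{LBECVRP}

\subsection{Balanced loads}

Put $\ell=\lfloor n/K\rfloor$ and $L=\lceil n/K\rceil$, so that $1\le\ell\le L\le Q$ and $L\le\ell+1$.

\begin{lemma}\label{lem:loads}
A solution is balanced if and only if all its loads lie in $\{\ell,L\}$. Up to order, all balanced solutions have the same loads $L_1,\dots,L_K$.
\end{lemma}

\begin{proof}
The average load is $n/K$, so the largest is at least $L$ and the smallest is at most $\ell$. Their ratio is therefore at least $L/\ell$, with equality exactly when all loads lie in $\{\ell,L\}$. Up to order, exactly one such list sums to $n$: it has $n-K\ell$ entries equal to $\ell+1$, and the others equal $\ell$.
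\end{proof}

In \cite{FDR}, ties between balanced load vectors are broken lexicographically to define a \emph{fairest} solution. By Lemma~\ref{lem:loads}, every balanced solution is fairest.

\subsection{LBECVRP in general metrics}

For each $k=1,\dots,K$, take $L_k$ copies of the number $1/L_k$. Assign these $n$ numbers, from smallest to largest, to the clients in order of nonincreasing distance from $r$. Call the number $w(v)$ given to $v$ its \emph{share}. Then
\begin{equation}\label{eq:shares}
\frac1L\le w(v)\le\frac1\ell,\qquad \sum_v w(v)=K,
\end{equation}
where sums over $v$ run over the clients.

\begin{algorithm}[H]
\caption{General metrics}\label{alg:metric}
\textbf{input:} An instance of the LBECVRP.\\
\textbf{output:} A balanced solution.
\begin{enumerate}
\item Find a $\rho$-approximate salesman tour of $V$. Skip $r$ to obtain a cycle $\tau=(v_1,\dots,v_n)$ on the clients, with indices modulo $n$.
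\item Place $v_i$ at the point $x_i=\sum_{j=1}^{i-1}w(v_j)$ of the circle $\mathbb R/K\mathbb Z$, for $i=1,\dots,n$.
\item For a real number $\theta$, let $S_\theta$ have one tour for each arc $[\theta+k,\theta+k+1)$, $k=0,\dots,K-1$, serving the clients of that arc in order.
\item Return the cheapest of $S_{x_1},\dots,S_{x_n}$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:radial}
$\OPT\ge 2\sum_v w(v)\,c(r,v)$.
\end{lemma}

\begin{proof}
Fix an optimal balanced solution, and let $w^*(v)$ be the reciprocal of the load of the tour serving $v$. A tour costs at least $2c(r,v)$ for each of its clients $v$. Averaging over its clients and summing over the tours gives $\OPT\ge2\sum_v w^*(v)\,c(r,v)$. By Lemma~\ref{lem:loads}, $w^*$ is a rearrangement of $w$. Among all rearrangements, the sum is least when the smaller shares multiply the larger distances, as they do in $w$.
\end{proof}

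\begin{theorem}\label{thm:metric}
For every instance of the LBECVRP with $K\le n\le KQ$, Algorithm~\ref{alg:metric} returns a balanced solution of cost at most
\[
\Bigl(\bigl(1-\tfrac1L\bigr)\rho+1\Bigr)\OPT\;\le\;\Bigl(\bigl(1-\tfrac1Q\bigr)\rho+1\Bigr)\OPT .
\]
It uses one call to a $\rho$-approximation algorithm for the metric TSP and $O(n^2)$ further operations.
\end{theorem}

\begin{proof}
\emph{Loads.} Unroll the circle by setting $x_{i+n}=x_i+K$ for all integers $i$. By \eqref{eq:shares}, every gap $x_{i+1}-x_i$ equals $w(v_i)$ and lies between $1/L$ and $1/\ell$. Given an interval $[a,a+1)$, choose $j$ with $x_{j-1}<a\le x_j$. Then
\[
x_{j+\ell-1}\le x_{j-1}+1<a+1\le x_j+1\le x_{j+L}.
\]
So the interval contains at least $\ell$ and at most $L$ of the points, and every $S_\theta$ is balanced.

\emph{Cost.} Put $\delta_i=c(r,v_i)+c(v_i,v_{i+1})-c(r,v_{i+1})$. The triangle inequality gives $\delta_i\ge0$, and $\sum_{i=1}^n\delta_i$ telescopes to the cost $C(\tau)$ of the cycle. We obtain $S_\theta$ from $\tau$ by replacing $(v_i,v_{i+1})$ with $(v_i,r,v_{i+1})$ whenever $\theta+\mathbb Z$ meets $(x_i,x_{i+1}]$. This replacement adds $2c(r,v_i)-\delta_i$ to the cost. For $\theta$ uniform in $[0,1)$, it occurs with probability $w(v_i)\ge1/L$. Hence
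\begin{equation}\label{eq:mean}
\mathbb E\,C(S_\theta)=C(\tau)+\sum_{i=1}^n w(v_i)\bigl(2c(r,v_i)-\delta_i\bigr)
\le\Bigl(1-\frac1L\Bigr)C(\tau)+2\sum_v w(v)\,c(r,v).
\end{equation}
The last term is at most $\OPT$ by Lemma~\ref{lem:radial}. Also $C(\tau)\le\rho\,\OPT$, because the tours of an optimal solution can be joined and shortcut to a salesman tour. So some $S_\theta$ meets the stated bound.

Finally, sliding the arcs forward until one of them starts at a client does not change $S_\theta$. Thus every $S_\theta$ is among the $n$ candidates of step~4, each of which is evaluated in $O(n)$ operations.
\end{proof}

\begin{remark}
With $\rho=\frac32$ \cite{Christofides}, the factor is at most $\frac52-\frac3{2Q}$, compared with $3-\frac3{2Q}$ in \cite{FDR}. On a tree, every salesman tour crosses each edge at least twice and a depth-first traversal crosses it exactly twice. So $\rho=1$, and the factor is $2-\frac1L\le2-\frac1Q$.
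\end{remark}

\begin{remark}
The analysis in \cite{FDR} uses only that the optimal tours have load at most $L$. We retain that comparison too. Any family of such tours that serves all clients, balanced or not, costs at least $C(\tau)/\rho$ and at least $\frac2L\sum_v c(r,v)$, by the arguments above. If $L\ge3$, then $w(v)\le\frac1{L-1}\le\frac3{2L}$. So \eqref{eq:mean} gives the factor $(1-\frac1Q)\rho+\frac32$ against every such family.
\end{remark}

\subsection{LBECVRP on Trees}

The factor $2$ on trees needs neither shares nor averaging. Root $T$ at $r$. For an edge $e$ of cost $c_e$, let $D_e$ be the set of clients below $e$, and put $m_e=\lceil |D_e|/L\rceil$.

\begin{lemma}\label{lem:edge}
$\OPT\ge\sum_e 2m_ec_e$.
\end{lemma}

\begin{proof}
In a balanced solution each vehicle serves at most $L$ clients. So at least $m_e$ vehicles serve clients of $D_e$, and each of them crosses $e$ at least twice.
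\end{proof}

\begin{algorithm}[H]
\caption{Trees}\label{alg:tree}
\textbf{input:} An instance of the TLBECVRP.\\
\textbf{output:} A balanced solution.
\begin{enumerate}
\item List the clients in the order in which a depth-first search from $r$ first reaches them.
\item Cut the list into $K$ consecutive blocks of sizes $L_1,\dots,L_K$, taken in any order.
\item Let each vehicle serve one block, in the order of the list.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:tree}
For every instance of the TLBECVRP with $K\le n\le KQ$, Algorithm~\ref{alg:tree} returns a balanced solution of cost at most $2\,\OPT$ in $O(n)$ time.
\end{theorem}

\begin{proof}
The solution is balanced by Lemma~\ref{lem:loads}, and the time is that of one search. Fix an edge $e$. The clients of $D_e$ are consecutive in the list, so a vehicle crosses $e$ twice if its block meets $D_e$, and not at all otherwise. Split $D_e$ into $m_e$ runs of at most $L$ consecutive clients. Each run meets at most two blocks: to meet three it would have to contain a whole block and two more clients, and $\ell+2>L$. So at most $2m_e$ vehicles cross $e$. The total cost is therefore at most $\sum_e4m_ec_e$, which is at most $2\,\OPT$ by Lemma~\ref{lem:edge}.
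\end{proof}

\section{Conclusion}

Both equal demand guarantees of \cite{FDR} follow from cutting a single traversal into consecutive blocks. On a tree, any balanced cut of a depth-first list is within a factor $2$ of the optimum. In a general metric, a suitable balanced cut achieves $(1-\frac1Q)\rho+1$, the classical guarantee of tour partitioning without a balance requirement.

We leave open whether the improvement of \cite{BTV} in general metrics and the approximation scheme of \cite{MZ} on trees extend to exactly balanced loads.

\end{document}
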